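\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Was}{\mathscr{W}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Polynomial Convergence Guarantees for Iterative Markovian Fitting\\ on Arbitrary Data, via Mixup}
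\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Markovian Fitting (IMF) computes a Schrödinger Bridge by repeated bridge matching. Beyond Gaussian examples, its known rates in $\R^d$ require (weakly) log-concave marginals and a long time horizon. The algorithm is mostly used between multimodal datasets at short horizons, where it can need exponentially many iterations. We prove that this obstruction disappears when a small fraction of the source samples is replaced by random linear combinations of two data points, a form of mixup. The iteration itself is unchanged. For any source with $N$ atoms, or $N$ Gaussian modes of common covariance, any bounded target and any horizon $T$, the learned diffusion is within $\delta$ of the true Schrödinger Bridge in path-space relative entropy after $\tilde O(NL^{11}\delta^{-3})$ iterations. Here $L$ is essentially the product of the radii of the two marginals divided by $T$. The bound involves neither the dimension nor the arrangement of the modes. It tolerates $\mathrm L^2$ errors in the drifts and gives polynomial complexity for all bounded sources of fixed intrinsic dimension. The proof rests on a new entropy production inequality for the Markovian projection, whose dependence on $N$ is optimal up to logarithms.
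\end{abstract}

\section{Introduction}

Many tasks in generative modeling ask for a stochastic transport between two distributions known through unpaired samples. The Schrödinger Bridge (SB) is a canonical choice: it is the process closest to Brownian motion, in relative entropy, among those with prescribed laws at times $0$ and $T$ \cite{Leo14}. The horizon $T$ acts as an entropic regularization. It must be small if the output is to resemble the input.

Iterative Markovian Fitting (IMF) \cite{Pel23,SDCD23} approaches the SB through a sequence of regressions. It joins the pairs of the current coupling by Brownian bridges, fits a Markov diffusion to these paths, and takes the endpoints of that diffusion as the next coupling. Gentiloni Silveri, Conforti and Durmus \cite{GCD25} proved that IMF converges exponentially when both marginals are strongly or weakly log-concave and $T$ is large. In the weakly log-concave case, the horizon they need is exponential in the lack of convexity. They left open the case of a fixed horizon and the effect of drift errors.

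For multimodal data there is a real obstacle. The Markovian projection changes a coupling only where interpolating paths meet, and at small noise, paths that leave different modes may never meet. Hertrich, Chambolle and Delon \cite{HCD25} observed the resulting slowdown numerically. Even between two pairs of points in the plane, the number of iterations can be exponential in $1/T$ (Proposition~\ref{prop:slow}). No analysis of IMF as it stands can therefore give a polynomial bound for general data.

In this paper we show that a small change to the \emph{training data} gives such a bound. With probability $\eta$, replace a source sample by
\[
a\,c_I+b\,c_J ,
\]
where $c_I,c_J$ are two random data points and $a,b$ are standard Gaussian numbers. Run IMF as usual, and start the final diffusion from the original source. Theorem~\ref{thm:main} states that, for every $T$, the error with respect to the SB \emph{of the original marginals} decreases geometrically until it reaches a level of order $\eta\log(1/\eta)$. All constants are polynomial, and none depends on the dimension or on any convexity of the data. Theorem~\ref{thm:robust} extends the guarantee to arbitrary sources and to learned drifts.

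The new points fill a plane through each pair of modes, and target points can be exchanged along it. This makes the coupling nearly optimal for each pair separately. Pairwise optimality is not enough, since a transport plan may be improvable only along long cycles. Our main technical result, Theorem~\ref{thm:gluing}, uses the fact that all the planes meet at the origin to glue the pairwise solutions into a global one. It loses a single factor $N$.

\paragraph{Outline of the Paper.}
Section~\ref{sec:imf} defines the SB and the algorithm. Section~\ref{sec:results} states the results and compares them with earlier work. All proofs are in the appendices.

\paragraph{Notation.}
We write $\KL$, $\TV$ and $\Was_p$ for relative entropy, total variation distance (at most $1$) and Wasserstein distance. Mutual information and its conditional version are $\MI(X;Y)$ and $\MI(X;Y|W)$. For a law $\alpha$ and a Markov kernel $p=(p_x)_x$, the joint law is $\alpha\otimes p$ and its second marginal is $\alpha p$. The set of couplings of $\alpha$ and $\beta$ is $\Pi(\alpha,\beta)$. The Gaussian law $\Nor(c,\Sigma)$ may be degenerate. The letters $C,c$ denote positive universal constants that may change from line to line, and $\tilde O$ hides powers of $\log(NL/\delta)$.

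\section{Schrödinger Bridge Problem and Iterative Markovian Fitting}\label{sec:imf}

\paragraph{Schrödinger Bridge problem.}
The reference process is $\sqrt2B_t$ on $[0,T]$. Let $\mu$ have a finite first moment and let $\nu$ have bounded support. The static SB $\pi^\star$ is the unique minimizer over $\Pi(\mu,\nu)$ of
\begin{equation}\label{eq:sb}
\KL(\pi|\mu\otimes\nu)-\frac1{2T}\int\ps xy\,\pi(\rmd x,\rmd y).
\end{equation}
If the marginals have finite entropy and second moment, \eqref{eq:sb} differs by a constant from the entropy relative to the endpoint law of the reference. The form \eqref{eq:sb} also makes sense for singular marginals. The dynamic SB $\PP^\star$ is the mixture of reference bridges with endpoints drawn from $\pi^\star$.

\paragraph{Iterative Markovian Fitting.}
The stochastic interpolant $(\mathbf Y_t)_{t\in[0,T]}$ of a coupling $\pi$ is the reference bridge with endpoints $(\mathbf Y_0,\mathbf Y_T)\sim\pi$. Its Markovian projection has the same initial law and solves
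\begin{equation}\label{eq:sde}
\rmd\mathbf X_t=f_t(\mathbf X_t)\rmd t+\sqrt2\,\rmd B_t,\qquad
f_t(x)=\frac{\E[\mathbf Y_T|\mathbf Y_t=x]-x}{T-t}.
\end{equation}
One IMF step replaces $\pi$ by the law of $(\mathbf X_0,\mathbf X_T)$, which has the same marginals. Lemma~\ref{lem:projection} shows that this step is well defined in our setting.

\paragraph{Mixup.}
Let $\mu=\sum_{i=1}^Nw_i\Nor(c_i,\Sigma)$. The case $\Sigma=0$ is that of a finite dataset. Draw independently $I$ with law $(w_i)$, $J$ uniform on $\{1,\dots,N\}$, $a,b\sim\Nor(0,1)$ and $G\sim\Nor(0,\Sigma)$. The law of $ac_I+bc_J+G$ is
\[
\lambda=\sum_{i,j=1}^N\frac{w_i}N\,\Nor\big(0,\Sigma+c_ic_i^\top+c_jc_j^\top\big).
\]
The augmented source is $\mu_\eta=(1-\eta)\mu+\eta\lambda$. It depends neither on $\nu$ nor on the iterates.

\begin{algo}[IMF with mixup]\label{alg}
\textbf{Input:} $\eta\in(0,1/6]$ and a coupling $\pi^{(0)}\in\Pi(\mu_\eta,\nu)$ with finite mutual information, for instance $\mu_\eta\otimes\nu$. \textbf{For} $n=1,2,\dots$:
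\begin{enumerate}
\item Form the stochastic interpolant of $\pi^{(n-1)}$ and its drift $f^{(n)}$, as in \eqref{eq:sde}.
\item Let $\pi^{(n)}$ be the endpoint law of the diffusion with drift $f^{(n)}$ started from $\mu_\eta$.
\end{enumerate}
\textbf{Output:} the drift $f^{(n)}$. We write $\PP^{(n)}_\alpha$ for the law of the corresponding diffusion started from a law $\alpha$, and $\pi^{(n)}_\alpha$ for its endpoint law.
\end{algo}

\section{Main Results}\label{sec:results}

We make two assumptions. Neither involves convexity or smoothness.

\begin{assumption}\label{h:target}
The target $\nu$ is supported in the closed ball of radius $R>0$ centered at the origin.
\end{assumption}

\begin{assumption}\label{h:source}
$\mu=\sum_{i=1}^Nw_i\Nor(c_i,\Sigma)$ with $w_i>0$, $\Sigma\succeq0$ and $\max_i\|c_i\|+\sqrt{\operatorname{tr}\Sigma}\le S$.
\end{assumption}

For a small universal constant $c>0$, fixed by Theorem~\ref{thm:production}, set
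\begin{equation}\label{eq:kappa}
L=2+\frac{RS}{2T},\qquad \kappa=\frac{c\,\eta^3}{NL^8\log^2(NL)} .
\end{equation}

\subsection{Finite Datasets and Gaussian Mixtures}

\begin{theorem}\label{thm:main}
Assume \textup{H\ref{h:target}} and \textup{H\ref{h:source}}, and let $\PP^\star$ be the SB between $\mu$ and $\nu$. For every $T>0$, $\eta\in(0,1/6]$ and $n\ge2$, Algorithm~\ref{alg} satisfies
\[
\KL\big(\PP^{(n)}_\mu\big|\PP^\star\big)\le CL\Big(\rme^{-\kappa n}+\eta\log\frac1\eta\Big).
\]
In particular, let $\delta\in(0,1)$ and let $\eta$ be a small universal multiple of $\delta/(L\log(L/\delta))$. Then $\KL(\PP^{(n)}_\mu|\PP^\star)\le\delta$ for all $n$ larger than $\tilde O(NL^{11}\delta^{-3})$.
\end{theorem}

\begin{remark}
The bound concerns the last iterate and is uniform over initial couplings. It does not depend on the weights $w_i$, on the smallest eigenvalue of $\Sigma$, or on the depth of the valleys between the modes. The dimension enters only through the radii $R$ and $S$.
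\end{remark}

\begin{remark}
If $\Sigma\ne0$, sampling from $\lambda$ requires the centers $c_i$. They are available when $\mu$ is a dataset to which Gaussian noise has been added. The augmented points are used in training only, since $\PP^{(n)}_\mu$ starts from $\mu$.
\end{remark}

Theorem~\ref{thm:main} has no analogue without the augmentation. The next statement quantifies an example of the kind considered in \cite{HCD25}.

\begin{proposition}\label{prop:slow}
Let $d=2$, let $\mu$ be uniform on $\{\pm(1,0)\}$, let $\nu$ be uniform on $\{\pm(1,1)/\sqrt2\}$, and let $T\le1/2$. Started from $\mu\otimes\nu$, IMF without mixup satisfies $\TV(\pi^{(n)},\pi^\star)\ge1/4$ for all $n\le\frac1{25}\sqrt T\,\rme^{1/(16T)}$.
\end{proposition}

On this example Algorithm~\ref{alg} reaches any fixed accuracy in $\tilde O(T^{-11})$ iterations.

\subsection{Arbitrary Sources and Learned Drifts}

We now regard $\mu$ as an approximation of a true source $\bar\mu$, for example its empirical measure. We also let each regression be inexact.

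\begin{assumption}\label{h:error}
At each step of Algorithm~\ref{alg}, $f^{(n)}$ is replaced by $\hat f^{(n)}_t(x)=(\hat y^{(n)}_t(x)-x)/(T-t)$, where $\hat y^{(n)}$ is Borel and $\|\hat y^{(n)}\|\le R$. The resulting diffusion has an almost sure limit as $t\uparrow T$. Moreover, for some $\varepsilon\in[0,1/2]$,
\[
\frac14\int_0^T\E\big\|\hat f^{(n)}_t(\mathbf Y_t)-f^{(n)}_t(\mathbf Y_t)\big\|^2\rmd t\le\varepsilon^2,
\]
where $\mathbf Y$ and $f^{(n)}$ are the interpolant and the exact drift of the previously computed coupling.
\end{assumption}

\begin{theorem}\label{thm:robust}
Assume \textup{H\ref{h:target}}, \textup{H\ref{h:source}} and \textup{H\ref{h:error}}. Let $\bar\mu$ be any law with a finite first moment, and let $\bar\pi^\star$ be the SB between $\bar\mu$ and $\nu$. For every $T>0$, $\eta\in(0,1/6]$ and $n\ge1$,
\[
\TV^2\big(\pi^{(n)}_{\bar\mu},\bar\pi^\star\big)\le
CL\Big(\rme^{-\kappa n}+\eta\log\frac1\eta+n\varepsilon\log\frac1\varepsilon\Big)+\frac{CR}T\,\Was_1(\mu,\bar\mu).
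\]
\end{theorem}

\begin{remark}
Suppose that the support of $\bar\mu$ lies in the ball of radius $S$ and, for each $\rho\le S$, is covered by $(AS/\rho)^k$ balls of radius $\rho$ centered on it. Quantizing at scale $\rho=\delta S/L$ gives a measure $\mu$ with $N\le(AL/\delta)^k$ atoms and $R\,\Was_1(\mu,\bar\mu)/T\le2\delta$. An error $\TV^2=O(\delta)$ is then reached after
\[
\tilde O\big(A^kL^{k+11}\delta^{-k-3}\big)
\]
iterations, and an inverse polynomial accuracy $\varepsilon$ suffices. The empirical measure of $(L/\delta)^2$ times as many independent samples has an expected $\Was_1$ error of the same order, so it can be used instead. The ambient dimension and the intrinsic dimension of the target play no role.
\end{remark}

\subsection{Related Literature and Our Contribution}

IMF and its qualitative convergence are due to Peluchetti \cite{Pel23} and Shi et al.\ \cite{SDCD23}. The closest quantitative result is \cite{GCD25}. It treats unmodified IMF, Langevin references and unbounded marginals, so it is not contained in ours, but it needs convexity of both marginals and a long horizon. Sokolov and Korotin \cite{SK25} obtain a geometric rate in discrete time on finite state spaces. Their rate is governed by a power of the smallest bridge probability. Kholkin et al.\ \cite{KKL24} study a bidirectional variant, with rates for certain Gaussian problems and weak convergence for bounded supports. At zero noise, \cite{HCD25} exhibits non-optimal fixed points on disconnected supports, and Chambolle and Hertrich \cite{CH26} describe the limit points when minibatch transport steps are added. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:robust} are the first polynomial iteration bounds for an IMF scheme between general multimodal marginals at arbitrary noise. Exact Sinkhorn iterations have long had such bounds \cite{AWR17}, and we do not claim to improve on them.

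Our functional inequalities are of the projected log-Sobolev type introduced by Conforti, Lacker and Pal \cite{CLP23}. They proved such an inequality for asymptotically log-concave marginals at large regularization, and for Gaussian marginals at any regularization. A local version appears in \cite{FSZ26}. In Theorem~\ref{thm:gluing}, the entropy is measured under a mixture and the Fisher information under its mixup, which is what keeps the constant polynomial.

Mixup was introduced as a regularizer for classifiers \cite{ZCDL18}, with convex rather than Gaussian coefficients. Joining modes by auxiliary distributions is also the idea behind simulated tempering, analyzed for Gaussian mixtures in \cite{GLR18}. Among our tools, the time change of Appendix~\ref{app:notation} is familiar from stochastic localization \cite{EM22}. Lemma~\ref{lem:harnack} uses the coupling by change of measure of \cite{ATW06}, and Lemma~\ref{lem:gaussian} starts from the HWI argument of \cite{OV00,Cor02}. Like \cite{GCD25}, we use both the forward and the backward description of the Markovian projection.

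\section{Conclusion}

A simple augmentation of the source takes the worst-case iteration count of IMF from exponential to polynomial in $1/T$, with no convexity assumption on the data and in the presence of drift errors. The result has limits. The target is bounded, the reference is Brownian, and time discretization is not treated. The exponents of $L$ and $\delta$ are large and have not been optimized. The factor $N$ cannot be removed from the entropy production inequality (Proposition~\ref{prop:sharp}), but we do not know whether the number of iterations must itself grow linearly in $N$.

\appendix

\section{Normalization and Additional Notation}\label{app:notation}

For a stochastic interpolant $\mathbf Y$, set
\[
X=\frac{R}{2T}\mathbf Y_0,\qquad Y=\frac{\mathbf Y_T}R,\qquad s=\frac{R^2t}{2T(T-t)},\qquad W_s=\frac{R\,\mathbf Y_t}{2(T-t)} .
\]
Computing covariances gives
\begin{equation}\label{eq:W}
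W_s=X+sY+B_s,\qquad s\ge0,
\end{equation}
where $B$ is a standard Brownian motion independent of $(X,Y)$. The same change of variables turns a diffusion with drift $(\hat y_t(x)-x)/(T-t)$ and noise $\sqrt2\,\rmd B_t$ into
\begin{equation}\label{eq:bounded}
\rmd W_s=b_s(W_s)\rmd s+\rmd B_s,\qquad \|b\|\le1,
\end{equation}
where $b=\hat y/R$ in the new variables. Its endpoints become $X=W_0$ and $Y=\lim_{s\to\infty}W_s/s$. By Girsanov's theorem, \eqref{eq:bounded} has a unique weak solution for every initial law.

We use these variables from now on, and keep the names $\mu,\nu,c_i,\Sigma$ for the rescaled objects. Thus $\max_i\|c_i\|+\sqrt{\operatorname{tr}\Sigma}\le L-2$. Every second marginal below is carried by the unit ball, and every first marginal has a finite first moment. For $(X,Y)\sim\pi\in\Pi(\alpha,\beta)$, define
\[
F(\pi)=\MI(X;Y)-\E\ps XY,\qquad F^\star(\alpha,\beta)=\min_{\Pi(\alpha,\beta)}F,\qquad \Delta(\pi)=F(\pi)-F^\star(\alpha,\beta).
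\]
The functional $F$ is \eqref{eq:sb}, and $F(\pi)\ge-\E\|X\|$.

Let $\omega(t)=Lt\log(\rme/t)$, which is increasing and concave on $[0,1]$. Jensen's inequality conditionally on an event $A$ shows that, for $\Xi\ge0$,
\begin{equation}\label{eq:tail}
\E\,\rme^{\Xi/(8L)}\le C\quad\Longrightarrow\quad\E[\Xi\mathbf 1_A]\le C\omega(\PP(A)).
\end{equation}
If $X$ has law $\mu$, $\lambda$ or $\mu_\eta$, Gaussian concentration gives $\E\,\rme^{\|X\|/L}\le C$. So \eqref{eq:tail} applies to $\Xi=\|X\|$.

\section{Proof of the Main Results}

\subsection{Preliminaries on Entropic Transport}

\begin{definition}
A \emph{Gibbs kernel} has the form
\[
k_x(\rmd y)=\rme^{\ps xy-\varphi(x)}\zeta(\rmd y),\qquad\varphi(x)=\log\int\rme^{\ps xy}\zeta(\rmd y),
\]
for a probability measure $\zeta$ on the unit ball. Its \emph{potential} $\varphi$ is smooth, convex and $1$-Lipschitz, and $\nabla\varphi(x)$ is the mean of $k_x$.
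\end{definition}

Since the cost is integrable under $\alpha\otimes\beta$, the minimizer of $F$ on $\Pi(\alpha,\beta)$ is unique and equals $\alpha\otimes k$ for a Gibbs kernel $k$ \cite[Theorem 2.1 and Section 4]{Nut21}. We call $k$ the \emph{SB kernel} of $(\alpha,\beta)$. For any Gibbs kernel $k$ and any $\pi\in\Pi(\alpha,\beta)$, the chain rule gives
\begin{equation}\label{eq:gibbs}
\KL(\pi|\alpha\otimes k)=F(\pi)+\int\varphi\,\rmd\alpha+\KL(\beta|\zeta).
\end{equation}
The last two terms depend on $\pi$ only through its marginals. Comparing $\pi$ with the minimizer, we get
\begin{equation}\label{eq:best}
\Delta(\pi)\le\KL(\pi|\alpha\otimes k),\quad\text{with equality if $k$ is the SB kernel of $(\alpha,\beta)$.}
\end{equation}

\begin{lemma}\label{lem:marginals}
\textup{(i)} If $(X,X')$ couples $\alpha$ and $\alpha'$, then $F^\star(\alpha',\beta)\le F^\star(\alpha,\beta)+\E\|\E[X'-X|X]\|$. In particular, $F^\star(\cdot,\beta)$ is $1$-Lipschitz for $\Was_1$.

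\textup{(ii)} Let $\alpha\in\{\mu,\mu_\eta\}$, $\pi\in\Pi(\alpha,\beta)$ and $\TV(\beta,\beta')\le t\le1$. There is $\pi'\in\Pi(\alpha,\beta')$ with $\TV(\pi,\pi')\le t$ and $F(\pi')\le F(\pi)+C\omega(t)$. In particular, $F^\star(\alpha,\beta')\le F^\star(\alpha,\beta)+C\omega(t)$.
\end{lemma}

\begin{proof}
(i) Let $(X,Y)$ be optimal for $(\alpha,\beta)$, with $Y$ independent of $X'$ given $X$. Then $\MI(X';Y)\le\MI(X;Y)$ and $\E\ps{X'-X}Y=\E\ps{\E[X'-X|X]}Y$.

(ii) Let $(X,Y)\sim\pi$. Draw $Y'\sim\beta'$ from $Y$ by a maximal coupling, independently of $X$ given $Y$. Mutual information does not increase. The cost changes by at most $2\E[\|X\|\mathbf 1_{Y\ne Y'}]\le C\omega(t)$.
\end{proof}

\begin{definition}
A kernel $p$ from $\R^d$ to the unit ball is \emph{regular} if, for all $x,x'$, we have $p_x\ll p_{x'}$ and
\[
\int\frac{\rmd p_x}{\rmd p_{x'}}\,\rmd p_x\le\rme^{8\|x-x'\|}.
\]
\end{definition}

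\begin{lemma}\label{lem:regular}
Let $(X,Y)\sim\pi=\mu_\eta\otimes p$ with $p$ regular. Then $F(\pi)\le CL$, and for $t\le1/2$ the following hold.

\textup{(i)} If $A$ is an event of probability $1-t$ and $\pi^A$ is the law of $(X,Y)$ given $A$, then $F(\pi)\le F(\pi^A)+C\omega(t)$.

\textup{(ii)} If $\pi'$ has first marginal $\mu_\eta$ and $\TV(\pi,\pi')=t$, then $F(\pi)\le F(\pi')+C\omega(t)$.
\end{lemma}

\begin{proof}
Let $\beta=\mu_\eta p$ and $h(x,\cdot)=\rmd p_x/\rmd\beta$. A ball of radius $CL$ has $\mu_\eta$-mass at least $1/2$. Hence $2\beta$ dominates an average of the $p_{x'}$ over this ball. Convexity of $z\mapsto1/z$ and regularity give $\E[h(X,Y)|X]\le2\rme^{8\|X\|+CL}$. By Jensen's inequality, $\E\,h(X,Y)^{1/(8L)}\le C$. So \eqref{eq:tail} applies to $\Xi=\log_+h(X,Y)$, and in particular $F(\pi)\le CL$.

The entropy of $\mathbf 1_A$ is at most $t\log(\rme/t)$, so $\MI(X;Y)$ and $\MI(X;Y|\mathbf 1_A)$ differ by at most this amount. The law of $(X,Y)$ given $A^c$ has density at most $h/t$ with respect to $\mu_\eta\otimes\beta$. Its mutual information is therefore at most $\log(1/t)+\E[\Xi|A^c]$. Applying \eqref{eq:tail} to $\Xi$ and to $\|X\|$ gives
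\begin{equation}\label{eq:split}
F(\pi)\le(1-t)F(\pi^A)+C\omega(t).
\end{equation}
Since $F(\pi^A)\ge-CL$, (i) follows.

For (ii), let $A$ be the event on which a maximal coupling of $\pi$ and $\pi'$ agrees. Decompose $F(\pi')$ in the same way and drop the nonnegative mutual information given $A^c$. This gives $F(\pi')\ge(1-t)F(\pi^A)-C\omega(t)$, and we conclude by \eqref{eq:split}.
\end{proof}

\subsection{Properties of the Markovian Projection}

\begin{lemma}\label{lem:harnack}
Suppose that $\lim W_s/s$ exists almost surely for the solution of \eqref{eq:bounded} with some initial law. Then it exists almost surely from every starting point $x$, and its law $p_x$ defines a regular kernel.
\end{lemma}

\begin{proof}
Let $W$ start from $x$, let $x'\ne x$, and put $s_1=\|x-x'\|/2$. The process $\tilde W_s=W_s+(1-s/s_1)_+(x'-x)$ starts from $x'$ and equals $W_s$ for $s\ge s_1$. Before $s_1$, its drift differs from $b_s(\tilde W_s)$ by at most $4$. By Girsanov's theorem, its law has a density with respect to the solution started from $x'$. The second moment of this density is at most $\rme^{16s_1}=\rme^{8\|x-x'\|}$. Both claims follow, the second by data processing. The limit lies in the unit ball because $\|b\|\le1$.
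\end{proof}

Let $\pi\in\Pi(\alpha,\beta)$, where $\alpha$ has a finite second moment. Let $P$ be the law of \eqref{eq:W} and let $\rho_s$ be the density of $W_s$. Put
\[
m_s(w)=\E[Y|W_s=w],\qquad r_s(w,y)=\frac{\E[X|W_s=w,Y=y]-\E[X|W_s=w]}s .
\]
Let $Q$ be the law of \eqref{eq:bounded} with $b=m$ and $W_0\sim\alpha$. Its endpoint law $\Phi(\pi)$ is the next IMF iterate. The \emph{entropy production} is $D(\pi)=\KL(P|Q)$.

The identity in the next lemma is the Pythagorean theorem of \cite{SDCD23}. The backward drifts in the proof are those of \cite[Proposition 9]{SDCD23} and \cite[Proposition 1]{GCD25}. We give the argument because our marginals may be singular.

\begin{lemma}\label{lem:projection}
Assume $F(\pi)<\infty$. Then $\Phi(\pi)$ is well defined, belongs to $\Pi(\alpha,\beta)$ and has a regular kernel. If $k$ is a Gibbs kernel and $P^k$ is the law of \eqref{eq:W} for the coupling $\alpha\otimes k$, then
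\begin{equation}\label{eq:pyth}
\KL(\pi|\alpha\otimes k)=D(\pi)+\KL(Q|P^k),\qquad\text{and}\qquad F(\Phi(\pi))\le F(\pi)-D(\pi).
\end{equation}
Moreover,
\begin{gather}
D(\pi)=\frac12\int_0^\infty\E\big\|\E[Y|X,W_s]-m_s(W_s)\big\|^2\rmd s,\label{eq:forward}\\
D(\pi)\ge\sup_{s>0}\MI(X;Y|W_s),\qquad D(\pi)\ge\frac12\int_0^\infty\E\|r_s(W_s,Y)\|^2\rmd s.\label{eq:backward}
\end{gather}
\end{lemma}

\begin{proof}
In its own filtration, $W$ has drift $\E[Y|X,W_s]$ under $P$. Girsanov's theorem gives \eqref{eq:forward}. By the mimicking theorem \cite{Gyo86}, \cite[Corollary 3.7]{BS13} and weak uniqueness, $P$ and $Q$ have the same one-time marginals.

Under $P^k$, the law of $Y$ given the path up to time $s$ is proportional to $\rme^{\ps{W_s}y-s\|y\|^2/2}\zeta(\rmd y)$. So the drift of $P^k$ is a bounded function of $(s,W_s)$. Girsanov's theorem and the orthogonality of conditional expectation give $\KL(P|P^k)=D(\pi)+\KL(Q|P^k)$. Also $\KL(P|P^k)=\KL(\pi|\alpha\otimes k)$, because $(X,Y)$ is a function of the path and the two laws agree given $(X,Y)$.

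Take for $k$ the SB kernel of $(\alpha,\beta)$. Then $Q\ll P^k$, so $W_s/s$ converges $Q$-almost surely. The limit has law $\beta$, since the one-time marginals are those of $P$. Lemma~\ref{lem:harnack} gives regularity. Data processing and \eqref{eq:best} give the inequality in \eqref{eq:pyth}.

Under $Q$, the variables $X$ and $Y$ are independent given $W_s$. Data processing for the triple $(X,W_s,Y)$ then gives the first bound in \eqref{eq:backward}.

For the second bound, reverse time on a compact subinterval of $(0,\infty)$. Use the filtration generated by $(W_u)_{u\ge s}$, for which $Y$ is measurable. Under $P$, given $X$ and this future, the path on $[0,s]$ is a Brownian bridge from $X$ to $W_s$. Hence the reversed drift of $P$ is $(\E[X|W_s,Y]-W_s)/s$. By \cite{Fol86}, the reversal of a diffusion with unit noise, bounded drift $m_s$ and densities $\rho_s$ has drift $-m_s+\nabla\log\rho_s$. Differentiating the Gaussian convolution that defines $\rho_s$ gives
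\begin{equation}\label{eq:tweedie}
\nabla\log\rho_s(w)=m_s(w)+\big(\E[X|W_s=w]-w\big)/s .
\end{equation}
So the reversed drifts of $P$ and $Q$ differ by $r_s(W_s,Y)$. A finite relative entropy is at least half the expected energy of the difference of the drifts \cite{Leo12}. Let the subinterval increase to $(0,\infty)$.
\end{proof}

\subsection{A Functional Inequality for Mixtures}\label{app:static}

In this subsection, $q_w(\rmd y)=q_w(y)\beta(\rmd y)$ is any kernel into the unit ball whose density is positive and smooth in $w$. Define
\begin{equation}\label{eq:residual}
\begin{gathered}
m(w)=\int y\,q_w(\rmd y),\qquad r(w,y)=\nabla_w\log q_w(y)-y+m(w),\\
\En(\alpha)=\int\|r\|^2\,\rmd(\alpha\otimes q).
\end{gathered}
\end{equation}
The residual $r$ vanishes when $q$ is a Gibbs kernel. If $k$ is a Gibbs kernel with potential $\varphi$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
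\|m(w)-\nabla\varphi(w)\|^2\le2\KL(q_w|k_w).
\end{equation}

We use the following form of displacement convexity of the entropy \cite{OV00,Cor02}, \cite[Section 10.4]{AGS08}. Let $\alpha'=\rme^{-V}\rmd w$ be a probability measure, with $V$ smooth and strongly convex and $\nabla V$ of linear growth. Let $\alpha$ have a finite second moment and finite Fisher information relative to $\alpha'$. If $(W,W')$ is the $\Was_2$-optimal coupling of $\alpha$ and $\alpha'$, then
\begin{equation}\label{eq:hwi}
\KL(\alpha|\alpha')+\E\,\mathsf B_V(W',W)\le\E\Big\langle\nabla\log\frac{\rmd\alpha}{\rmd\alpha'}(W),W-W'\Big\rangle,
\end{equation}
where $\mathsf B_V(w',w)=V(w')-V(w)-\ps{\nabla V(w)}{w'-w}$.

\begin{lemma}\label{lem:gaussian}
If $\alpha$ is a nondegenerate Gaussian law with covariance at most $v\,\mathrm{Id}$, then
\[
\Delta(\alpha\otimes q)\le(4v+8v^2)\,\En(\alpha).
\]
\end{lemma}

\begin{proof}
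Assume that $\En=\En(\alpha)$ is finite. Let $k$ be the SB kernel of $(\alpha,\alpha q)$, with potential $\varphi$, and put $H=\Delta(\alpha\otimes q)=\int\KL(q_w|k_w)\alpha(\rmd w)$. Let $\alpha_y$ and $\alpha'_y$ be the conditional laws of $w$ given $y$ under $\alpha\otimes q$ and $\alpha\otimes k$. The two couplings have the same second marginal, so $H$ is also the average of $\KL(\alpha_y|\alpha'_y)$.

The law $\alpha'_y\propto\rme^{\ps wy-\varphi(w)}\alpha(\rmd w)$ is strongly log-concave, uniformly in $y$, and
\[
\nabla\log(\rmd\alpha_y/\rmd\alpha'_y)=r(\cdot,y)-m+\nabla\varphi .
\]
Hence the average relative Fisher information is finite. By the log-Sobolev inequality, so is $H$.

Let $Y\sim\alpha q$ and, given $Y$, let $(W,W')$ be the optimal coupling of $\alpha_Y$ and $\alpha'_Y$. Put $\sigma^2=\E\|W-W'\|^2$. Averaging \eqref{eq:hwi} gives
\begin{equation}\label{eq:hwi2}
H+\E\,\mathsf B_\varphi(W',W)+\frac{\sigma^2}{2v}\le\sigma\sqrt{\En}+\E\ps{m(W)-\nabla\varphi(W)}{W'-W}.
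\end{equation}
For all $w,w'$, the variational formula for relative entropy yields
\[
\ps{m(w)}{w'-w}\le\KL(q_w|k_w)+\log\int\rme^{\ps y{w'-w}}k_w(\rmd y)=\KL(q_w|k_w)+\varphi(w')-\varphi(w).
\]
So the last term of \eqref{eq:hwi2} is at most $H+\E\,\mathsf B_\varphi(W',W)$, and therefore $\sigma\le2v\sqrt{\En}$. Bounding that term by \eqref{eq:pinsker} instead, we obtain
\[
H\le2v\sqrt{\En}\big(\sqrt{\En}+\sqrt{2H}\big)\le2v\En+4v^2\En+H/2.\qedhere
\]
\end{proof}

For a law $\alpha$, write $\alpha^s=\alpha*\Nor(0,s\,\mathrm{Id})$.

\begin{theorem}\label{thm:gluing}
For every $s\in(0,1]$,
\[
\Delta(\mu^s\otimes q)\le\frac{CNL^8}{s}\,\En(\lambda^s).
\]
\end{theorem}

\begin{proof}
Assume that $\En(\lambda^s)$ is finite. Put $\Gamma=\Sigma+s\,\mathrm{Id}$, so that $s\,\mathrm{Id}\preceq\Gamma\preceq L^2\mathrm{Id}$. Let
\[
\gamma_c=\Nor(c,\Gamma),\qquad\lambda_{ij}=\Nor\big(0,\Gamma+c_ic_i^\top+c_jc_j^\top\big).
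\]
Then $\mu^s=\sum_iw_i\gamma_{c_i}$ and $\lambda^s=N^{-1}\sum_{i,j}w_i\lambda_{ij}$.

\medskip\noindent\emph{Step 1: one Gibbs kernel for each pair of modes.}
Let $k^{ij}=k^{ji}$ be the SB kernel of $(\lambda_{ij},\lambda_{ij}q)$, with potential $\varphi_{ij}$. Put $H_{ij}=\int\KL(q_w|k^{ij}_w)\lambda_{ij}(\rmd w)$. Lemma~\ref{lem:gaussian} with $v=3L^2$ gives
\begin{equation}\label{eq:Hbar}
\bar H:=\sum_{i,j}w_iH_{ij}\le CNL^4\,\En(\lambda^s).
\end{equation}

Let $M$ be the matrix with columns $c_i,c_j$. By Bayes' formula, $\gamma_{ac_i+bc_j}(w)/\lambda_{ij}(w)$ is the ratio of the posterior density of $(a,b)$ to its standard Gaussian prior density. The posterior is Gaussian with precision $\mathrm{Id}_2+M^\top\Gamma^{-1}M$, whose determinant is at most $(1+L^2/s)^2$. Hence $\gamma_{ac_i}\le K\lambda_{ij}$ for $a\in[0,1]$, with $K=4L^2/s$. Consequently,
\begin{equation}\label{eq:dom}
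\int\KL(q_w|k^{ij}_w)\,\gamma_{ac_i}(\rmd w)\le KH_{ij},\qquad a\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 2: the potentials agree on each mode.}
Let $k$ be the SB kernel of $(\mu^s,\mu^sq)$, with potential $\varphi$. Define
\[
\chi_{ij}=\varphi_{ij}-\varphi-\int(\varphi_{ij}-\varphi)\,\rmd\gamma_0,\qquad\chi_i=\frac1N\sum_j\chi_{ij}.
\]
Note that $\chi_{ij}=\chi_{ji}$, because all pairs are normalized under the same measure $\gamma_0$.

The function $g=\chi_{ij}-\chi_{il}$ has mean zero under $\gamma_0$. By \eqref{eq:pinsker} and \eqref{eq:dom}, $\int\|\nabla g\|^2\rmd\gamma_{ac_i}\le4K(H_{ij}+H_{il})$ for $a\in[0,1]$. Integrate along the segment $[0,c_i]$ and use the Poincaré inequality for $\gamma_0$:
\[
\int g^2\rmd\gamma_{c_i}\le2\int g^2\rmd\gamma_0+2\|c_i\|^2\int_0^1\!\!\int\|\nabla g\|^2\rmd\gamma_{ac_i}\rmd a\le16L^2K(H_{ij}+H_{il}).
\]
Averaging over $l$, then summing over $j$ and $i$, gives
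\begin{equation}\label{eq:agree}
\sum_{i,j}w_i\int(\chi_{ij}-\chi_i)^2\rmd\gamma_{c_i}\le32L^2K\bar H.
\end{equation}

\medskip\noindent\emph{Step 3: an exchange identity.}
Let $H=\Delta(\mu^s\otimes q)$. It is finite. Indeed, each $\gamma_{c_i}\otimes q$ has finite mutual information by \eqref{eq:gibbs} and \eqref{eq:dom}, and mixing them adds at most $\log N$.

All the measures $q_w$, $k_w$, $k^{ij}_w$ are equivalent to $\mu^sq=\mu^sk$. From now on we take densities with respect to this measure. For almost every $y$,
\begin{equation}\label{eq:one}
\sum_iw_i\int q_w(y)\gamma_{c_i}(\rmd w)=\sum_iw_i\int k_w(y)\gamma_{c_i}(\rmd w)=1 .
\end{equation}
In particular, each term of these sums is at most $1$.

Let $\mathsf M$ be the law under which $(I,W)$, $(J,W')$ and $Y$ are independent, the first two having law $w_i\gamma_{c_i}(\rmd w)$ and the last having law $\mu^sq$. Abbreviate $q=q_W(Y)$, $q'=q_{W'}(Y)$, $k=k_W(Y)$ and $k'=k_{W'}(Y)$. Let $\E$ denote expectation under $qk'\,\mathsf M$. By \eqref{eq:one}, this is a probability measure under which $(W,Y)\sim\mu^s\otimes q$ and $(W',Y)\sim\mu^s\otimes k$. Under it, $(I,W)$ and $(J,W')$ still have the same law. Put
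\[
u=\log(q/k),\qquad u'=\log(q'/k'),\qquad U=(1-\rme^{u'-u})_+\in[0,1].
\]
The measure $(1-U)qk'\,\mathsf M=\min(qk',kq')\,\mathsf M$ is invariant under the exchange of $(I,W)$ and $(J,W')$. Thus $\E[Uf]=\E f$ for every integrable $f$ that changes sign under this exchange. First, this gives
\begin{equation}\label{eq:cancel}
\E\big[U\big(\chi_I(W)-\chi_J(W')\big)\big]=0 .
\end{equation}
Second, with $\bar u=\max(u,-1)$ and $\bar u'=\max(u',-1)$, it gives
\[
\E[U(\bar u-\bar u')]=\E[\bar u-\bar u']=\E\big[(\rme^{u'}-1)\bar u'\big]\ge\E\big[u'\rme^{u'}-\rme^{u'}+1\big]=H .
\]
The inequality holds pointwise, as one checks separately for $u'\ge-1$ and $u'<-1$.

Let $\Theta=\min(u-u',\,u_++1)$. Where $U>0$ we have $u>u'$, so $\Theta\ge\bar u-\bar u'$ and $\Theta\ge U$. Therefore
\begin{equation}\label{eq:lower}
\max\big(H,\E U^2\big)\le\E[U\Theta]<\infty .
\end{equation}

\medskip\noindent\emph{Step 4: comparison with the pairwise kernels.}
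Let $\tau=\rme^{-1}k'\min(1,q/k)$, so that $\Theta=\log(q/k)-\log(\max(q',\tau)/k')$. The function $\log(k^{ij}_w(y)/k_w(y))+\chi_{ij}(w)$ does not depend on $w$. Hence
\[
\Theta+\chi_I(W)-\chi_J(W')=A_1+A_2+A_3+A_4,
\]
where
\begin{align*}
A_1&=\log\frac{q}{k^{IJ}_W(Y)},& A_2&=\log\frac{k^{IJ}_{W'}(Y)}{\max(q',\tau)},\\
A_3&=(\chi_I-\chi_{IJ})(W),& A_4&=(\chi_{JI}-\chi_J)(W').
\end{align*}
Let $\theta(z)=\min(z_+^2,z_+)$. Since $0\le U\le1$, we have $Uz\le U^2/8+2\theta(z)$ for all real $z$. Together with \eqref{eq:cancel} and \eqref{eq:lower}, this yields
\begin{equation}\label{eq:four}
H\le\E[U\Theta]\le4\sum_{l=1}^4\E\,\theta(A_l).
\end{equation}
It remains to bound the four terms. Let $\Psi(x,z)=x\log(x/z)-x+z\ge0$, whose integral over a pair of densities is their relative entropy.

For $A_1$, the bound $\theta(z)\le3(z-1+\rme^{-z})$ gives $q\,\theta(A_1)\le3\Psi(q,k^{IJ}_W(Y))$. Integrate out $W'$ using \eqref{eq:one}, then apply \eqref{eq:dom}:
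\[
\E\,\theta(A_1)\le3\sum_{i,j}w_i\int\KL(q_w|k^{ij}_w)\gamma_{c_i}(\rmd w)\le3K\bar H .
\]

For $A_2$, write $x=\max(q',\tau)$ and $z=k^{IJ}_{W'}(Y)$. If $A_2>0$ then $q'\le x<z$. Since $\Psi(\cdot,z)$ decreases on $(0,z]$,
\[
\Psi(q',z)\ge\Psi(x,z)=x\big(\rme^{A_2}-1-A_2\big)\ge\tau\,\theta(A_2)/2 .
\]
Moreover $qk'/\tau=\rme\max(q,k)\le\rme(q+k)$. Integrate out $W$ using \eqref{eq:one}, then apply \eqref{eq:dom}:
\[
\E\,\theta(A_2)\le4\rme\sum_{i,j}w_j\int\KL(q_w|k^{ij}_w)\gamma_{c_j}(\rmd w)\le4\rme K\bar H .
\]

Finally, $A_3^2\le\sum_j(\chi_I-\chi_{Ij})^2(W)$, so $\E A_3^2\le32L^2K\bar H$ by \eqref{eq:agree}. The same holds for $A_4$. Thus \eqref{eq:four} gives $H\le CL^2K\bar H$, and we conclude by \eqref{eq:Hbar}.
\end{proof}

\subsection{Entropy Production of the Markovian Projection}

\begin{theorem}\label{thm:production}
If the constant $c$ in \eqref{eq:kappa} is small enough, the following holds. For every $\eta\in(0,1/6]$ and every $\pi\in\Pi(\mu_\eta,\beta)$ with a regular kernel,
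\begin{equation}\label{eq:production}
F(\pi)-F^\star(\mu,\beta)\le\kappa^{-1}D(\pi)+C\omega(\eta).
\end{equation}
\end{theorem}

\begin{proof}
Write $D=D(\pi)$. Let $s_0=c_0\eta/\log(NL)$, where $c_0$ is a small universal constant, so that $s_0\le\eta$. By \eqref{eq:backward}, there is $s\in[s_0/2,s_0]$ with
\[
\E\|r_s(W_s,Y)\|^2\le4D/s_0 .
\]
Fix this $s$ and write $W=W_s$ and $\rho=\rho_s$.

Let $q_w$ be the law of $Y$ given $W=w$. Its density with respect to $\beta$ is $\rho(w|y)/\rho(w)$, where $\rho(\cdot|y)$ is the density of $W$ given $Y=y$. It is positive and smooth in $w$. As in \eqref{eq:tweedie},
\[
\nabla_w\log\rho(w|y)=y+(\E[X|W=w,Y=y]-w)/s .
\]
So the residual $r$ of $q$, defined in \eqref{eq:residual}, is exactly $r_s$.

\medskip\noindent\emph{Step 1: the kernel $q$ is nearly Gibbs.}
Let $Z=\exp(-\ps Y{B_s}-s\|Y\|^2/2)$. Under the measure weighted by $Z$, the vector $W-X$ has law $\Nor(0,s\,\mathrm{Id})$ and is independent of $X$. Hence $\mu_\eta^s$ has density $z(w)=\E[Z|W=w]$ with respect to $\rho$. Gaussian tail bounds give
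\[
\E Z^4\le C,\qquad\PP(|\log Z|>\log2)\le2\rme^{-c/s}.
\]
Also $\E\|r(W,Y)\|^4\le16s^{-4}\E\|X\|^4\le CL^4s^{-4}$. Use $z\le2+(z-2)_+$, then the Cauchy--Schwarz and Jensen inequalities:
\[
\eta\,\En(\lambda^s)\le\En(\mu^s_\eta)=\E\big[\|r(W,Y)\|^2z(W)\big]\le\frac{8D}{s_0}+\frac{CL^2}{s^2}\rme^{-c/s}.
\]
Theorem~\ref{thm:gluing} now gives
\begin{equation}\label{eq:H}
H:=\Delta(\mu^s\otimes q)\le\frac{CNL^8}{\eta s_0^2}D+\frac{CNL^{10}}{\eta s_0^3}\rme^{-c/s_0}\le\frac{CNL^8}{\eta s_0^2}D+C\eta .
\end{equation}
In the last step we used $\eta^{-1}s_0^{-3}\le\eta s_0^{-5}\le C\eta\,\rme^{c/(2s_0)}$, and $\rme^{-c/(2s_0)}\le(NL)^{-10}$ for $c_0$ small.

\medskip\noindent\emph{Step 2: discarding the augmented points.}
Let $A$ be an event determined by $W$ and an independent uniform variable, with
\[
\PP(A|W=w)=\min\big(1,2\mu^s(w)/\rho(w)\big).
\]
Since $\mu^s_\eta\le\mu^s+\eta\lambda^s$, for $c_0$ small we have
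\[
t:=\PP(A^c)=\int(\rho-2\mu^s)_+\le2\eta+\E(1-2z(W))_+\le2\eta+\PP(Z<1/2)\le3\eta\le\tfrac12 .
\]
Denote by $\E^A$ and $\MI^A$ the expectation and mutual information given $A$. Let $\alpha^A$, $\rho^A$, $\beta^A$ be the laws of $X$, $W$, $Y$ given $A$. Conditioning on $A$ does not change the law of $(X,Y)$ given $W$. Also $\rho^A\le4\mu^s$ and $\rho^A\le2\rho$. By \eqref{eq:best}, applied with the SB kernel of $(\mu^s,\mu^sq)$, and by \eqref{eq:backward},
\begin{equation}\label{eq:cond}
\Delta(\rho^A\otimes q)\le4H,\qquad\MI^A(X;Y|W)\le2D .
\end{equation}
Let $v=v(X,Y)$ satisfy $\|v\|\le1$. Then $\ps{B_s}v$ is centered with variance at most $s$, so $|\E[\ps{B_s}v\mathbf 1_A]|=|\E[\ps{B_s}v\mathbf 1_{A^c}]|\le\sqrt{st}$. Therefore
\begin{equation}\label{eq:shift}
\E^A\ps{W-X}v\le s+2\sqrt{st}\le C\eta .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
We have $\MI^A(X;Y)\le\MI^A(W;Y)+\MI^A(X;Y|W)$. Combine this with \eqref{eq:cond} and with \eqref{eq:shift} for $v=Y$:
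\[
F(\pi^A)\le F(\rho^A\otimes q)+2D+C\eta\le F^\star(\rho^A,\beta^A)+4H+2D+C\eta .
\]
Taking the supremum over $v=v(X)$ in \eqref{eq:shift} gives $\E^A\|\E^A[W-X|X]\|\le C\eta$. By \eqref{eq:tail},
\[
\Was_1(\alpha^A,\mu)\le\int\|x\|\,|\alpha^A-\mu_\eta|(\rmd x)+\int\|x\|\,|\mu_\eta-\mu|(\rmd x)\le C\omega(\eta).
\]
Moreover $\TV(\beta^A,\beta)\le t$. Three applications of Lemma~\ref{lem:marginals} now give
\[
F^\star(\rho^A,\beta^A)\le F^\star(\alpha^A,\beta^A)+C\eta\le F^\star(\mu,\beta^A)+C\omega(\eta)\le F^\star(\mu,\beta)+C\omega(\eta).
\]
By Lemma~\ref{lem:regular}(i), $F(\pi)\le F^\star(\mu,\beta)+4H+2D+C\omega(\eta)$. Inserting \eqref{eq:H} proves \eqref{eq:production}. We may take $c$ small enough that $\kappa\le1/2$.
\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:projection}, $\pi^{(n)}$ belongs to $\Pi(\mu_\eta,\nu)$ and has a regular kernel for $n\ge1$. Let $G_n=F(\pi^{(n)})-F^\star(\mu,\nu)$. Lemma~\ref{lem:regular} gives $G_1\le CL$. By \eqref{eq:pyth} and Theorem~\ref{thm:production},
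\[
G_{n+1}\le G_n-D(\pi^{(n)})\le(1-\kappa)G_n+C\kappa\,\omega(\eta).
\]
Hence $G_n\le CL\rme^{-\kappa n}+C\omega(\eta)$ for $n\ge1$.

Let $k$ be the SB kernel of $(\mu,\nu)$, with potential $\varphi$. Write \eqref{eq:gibbs} for $\pi^{(n)}$ and for $\pi^\star$, and subtract. Since $\varphi$ is $1$-Lipschitz,
\[
\KL(\pi^{(n)}|\mu_\eta\otimes k)=G_n+\int\varphi\,\rmd(\mu_\eta-\mu)\le G_n+CL\eta .
\]
By \eqref{eq:pyth}, the left side bounds $\KL(\PP^{(n+1)}_{\mu_\eta}|P^k)$, where $P^k$ starts from $\mu_\eta$. This relative entropy is the $\mu_\eta$-average of the relative entropies given the starting point. Its $\mu$-average is $\KL(\PP^{(n+1)}_\mu|\PP^\star)$. As $\mu\le2\mu_\eta$,
\[
\KL(\PP^{(n+1)}_\mu|\PP^\star)\le2G_n+CL\eta .
\]
This proves the first claim. For the second, the choice of $\eta$ makes $CL\eta\log(1/\eta)\le\delta/2$. It then suffices that $n\ge\kappa^{-1}\log(2CL/\delta)$.
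\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We may assume $n\varepsilon\le1$, since otherwise the bound is trivial. Write $\pi^{(n)}=\mu_\eta\otimes p^{(n)}$ for the computed couplings and $\nu_n$ for their second marginals. The kernels $p^{(n)}$, $n\ge1$, are regular by Lemma~\ref{lem:harnack}. Girsanov's theorem, H\ref{h:error} and Pinsker's inequality give $\TV(\pi^{(n+1)},\Phi(\pi^{(n)}))\le\varepsilon$. In particular, $\TV(\nu_{n+1},\nu_n)\le\varepsilon$.

Let $G_n=F(\pi^{(n)})-F^\star(\mu,\nu_n)$. Lemmas~\ref{lem:regular}(ii) and~\ref{lem:marginals}(ii) give
\[
F(\pi^{(n+1)})\le F(\Phi(\pi^{(n)}))+C\omega(\varepsilon),\qquad F^\star(\mu,\nu_n)\le F^\star(\mu,\nu_{n+1})+C\omega(\varepsilon).
\]
With \eqref{eq:pyth} and Theorem~\ref{thm:production}, we get $G_{n+1}\le(1-\kappa)G_n+C\kappa\,\omega(\eta)+C\omega(\varepsilon)$. Thus
\[
G_n\le CE_n,\qquad E_n:=L\rme^{-\kappa n}+\omega(\eta)+n\,\omega(\varepsilon).
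\]
We have $\TV(\nu_n,\nu)\le n\varepsilon$ and $\omega(n\varepsilon)\le n\omega(\varepsilon)$. So Lemma~\ref{lem:marginals}(ii) provides $\pi'\in\Pi(\mu_\eta,\nu)$ with
\[
\TV(\pi',\pi^{(n)})\le n\varepsilon,\qquad F(\pi')-F^\star(\mu,\nu)\le CE_n .
\]

Let $\bar k$ be the SB kernel of $(\bar\mu,\nu)$, with potential $\bar\varphi$, and write $\Was_1=\Was_1(\mu,\bar\mu)$. By \eqref{eq:gibbs} and Lemma~\ref{lem:marginals}(i),
\[
\KL(\pi'|\mu_\eta\otimes\bar k)=F(\pi')-F^\star(\bar\mu,\nu)+\int\bar\varphi\,\rmd(\mu_\eta-\bar\mu)\le CE_n+2\Was_1 .
\]
Pinsker's inequality and $\mu\le2\mu_\eta$ then give
\[
\int\TV(p^{(n)}_x,\bar k_x)\,\mu(\rmd x)\le2n\varepsilon+C\sqrt{E_n+\Was_1}.
\]
Regularity gives $\KL(p^{(n)}_x|p^{(n)}_{x'})\le8\|x-x'\|$, and the form of $\bar k$ gives $\KL(\bar k_x|\bar k_{x'})\le2\|x-x'\|$. So the integrand changes by at most $3\|x-x'\|^{1/2}$ between $x$ and $x'$. Replacing $\mu$ by $\bar\mu$ therefore adds at most $3\sqrt{\Was_1}$, and the integral becomes $\TV(\pi^{(n)}_{\bar\mu},\bar\pi^\star)$. Square, and recall that the normalization multiplied $\Was_1$ by $R/(2T)$.
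\end{proof}

\subsection{Proof of the Lower Bounds}

In both proofs we use that replacing $m_s(W_s)$ in \eqref{eq:forward} by any other function of $W_s$ can only increase the integrand.

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $\ell=1/(2T)\ge1$. After normalization, $X=\pm(\ell,0)$ and $Y=\pm(1,1)/\sqrt2$. Fix any coupling $\pi$.

The sign of $\ps{W_s}{(1,-1)}$ identifies $X$ with error probability at most $\frac12\rme^{-\ell^2/(4s)}$. The sign of the second coordinate of $W_s$ identifies $Y$ with error probability at most $\frac12\rme^{-s/4}$. The integrand of \eqref{eq:forward} is at most four times either probability. Using the first for $s\le\ell$ and the second for $s>\ell$, we get $D(\pi)\le(\ell+4)\rme^{-\ell/4}$. By Pinsker's inequality,
\[
\TV(\Phi(\pi),\pi)\le\sqrt{5/(4T)}\;\rme^{-1/(16T)} .
\]
Over the stated number of iterations, the coupling thus moves by less than $0.05$ in total variation. The event $\{\ps XY>0\}$ has probability $1/2$ under $\mu\otimes\nu$. Under $\pi^\star$ it has probability $(1+\rme^{-\sqrt2\ell})^{-1}\ge0.8$.
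\end{proof}

\begin{proposition}\label{prop:sharp}
For all large $N$ there are marginals satisfying \textup{H\ref{h:target}} and \textup{H\ref{h:source}} with $L=2+2\log^2N$ such that, for $\eta=\log^{-3}N$ and $\pi=\mu_\eta\otimes\nu$,
\[
F(\pi)-F^\star(\mu,\nu)\ge\log N-1,\qquad\omega(\eta)\le1,\qquad D(\pi)\le\frac{C\log N}N .
\]
Hence the dependence of \eqref{eq:production} on $N$ is optimal up to logarithmic factors.
\end{proposition}

\begin{proof}
Let $(e_i,e'_i)_{i\le N}$ be an orthonormal basis of $\R^{2N}$. In normalized variables, let $\mu$ be uniform on the points $c_i=2(\log N)^2e_i$. Let $\nu$ be uniform on the points $y_i=e_i/\log N+e'_i/2$. The kernel of $\pi$ is constant, hence regular. Pairing $c_i$ with $y_i$ shows that $F^\star(\mu,\nu)\le-\log N$, whereas $F(\pi)\ge-2(\log N)/N$. The bound on $\omega(\eta)$ is immediate.

It remains to bound \eqref{eq:forward}. The largest of the coordinates $\ps{W_s}{e'_i}$ identifies $Y$ with error probability at most $N\rme^{-s/16}$. So the times $s\ge32\log N$ contribute at most $C/N$.

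Let $s\le32\log N$. Outside an event of probability $C/N$, we have $|\ps{W_s-X}{e_i}|\le M:=C\log N$ for all $i$. Define $\hat X$ by keeping those coordinates $\ps{W_s}{e_i}$ that exceed $M$ in absolute value and setting all other coordinates to zero. The vector $X$ has at most two nonzero coordinates. Outside the exceptional event, $\hat X$ differs from $X$ only in these coordinates, and by at most $2M$.

The law of $Y$ given $(X,W_s)$ has weights proportional to $\exp\ps{W_s-X}{y_i}$. Replacing $X$ by $\hat X$ multiplies at most two of these weights by factors in $[1/C,C]$. The mean therefore changes by at most $C$ times the conditional probability of these atoms, and never by more than $2$. Since $X$ and $Y$ are independent, that probability has expectation at most $2/N$. As $\hat X$ is a function of $W_s$, the integrand of \eqref{eq:forward} is at most $C/N$. Integrating over $s\le32\log N$ completes the proof.
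\end{proof}

\end{document}
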